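# Sharp bounds on the MMD with mismeasured data in polynomial time, for smooth kernels on bounded domains

Claude

*Autonomous unpublished manuscript*

## Abstract

When an $\epsilon$ proportion of one sample is mislabeled as the other, the Maximum Mean Discrepancy (MMD) is identified only up to an interval. The natural estimate of its upper end maximizes a convex quadratic over subsets of the sample, a problem that has been regarded as intractable. We show that for a smooth kernel, such as the Gaussian, on a fixed compact subset of $\mathbb R^d$, it can be solved **exactly in polynomially many real arithmetic operations**. This holds for every $\epsilon$ and every dataset, although the Gram matrix may have full rank. The exponent depends only on the kernel and the domain.

We also give a simple randomized method that estimates both sharp bounds at the optimal rate $n^{-1/2}$ in $\tilde O(n^3+n^{2+D/4})$ operations. Here $D$ is a *secant dimension*, which is $O(d)$ for a Gaussian kernel on a domain whose radius is a bounded number of bandwidths. The method follows from a general theorem: the Euclidean norm can be maximized to relative error $\eta$ over any polytope whose edges have dimension $D$ in the same sense, using about $\eta^{-D/2}$ linear optimizations. For methods that use only linear optimization, this exponent is optimal to within $1/2$.

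## 1 Introduction

The MMD (Gretton et al., 2012) is a standard way to compare two distributions, and its usual estimate presumes that each observation is in the correct group. In medical records, for instance, undiagnosed patients are counted as healthy, and they are not a random subset of the sick. Nafshi and Makar (2023) modeled this as $\epsilon$-contamination and characterized the sharp upper and lower bounds on the true MMD.

Computing the upper bound is the obstacle. It requires the subset of the sample whose relabeling makes the two groups most different. Nafshi and Makar liken this to an NP-hard problem and propose approximations. Their guarantee for general $\epsilon$ has an error term that grows with $n$. Their stochastic dominance (SD) estimate, which thresholds the witness function once, is analyzed only for sufficiently small $\epsilon$. Its stepwise version has no guarantee. This leaves open whether any efficient estimator reaches the sharp bounds at the usual rate for a fixed $\epsilon$.

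We answer this positively for smooth kernels on bounded domains of fixed dimension. No density, margin or separation is assumed. The reason is geometric. The feature vectors span an infinite-dimensional space, but their differences point in a totally bounded set of directions, and this limits how much they can cancel.

**The contributions are the following.** **(1)** For a smooth kernel on a fixed compact domain, we compute the empirical upper bound exactly in polynomial time (Theorem 1). **(2)** We give a randomized fully polynomial approximation scheme for norm maximization over polytopes of bounded edge dimension, with a nearly optimal exponent (Theorem 2, Proposition 2). **(3)** Whenever the secant dimension is finite, we estimate both sharp bounds at rate $n^{-1/2}$ in polynomial time (Theorem 3). For the Laplace kernel on a bounded domain the time is quasi-polynomial (Proposition 3). **(4)** We extend the approximation scheme to a fixed number of mislabeled groups and to kernel clustering (Corollary 1).

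**Related work.** Sharp bounds for contaminated data go back to Horowitz and Manski (1995). Schrab and Kim (2025) give minimax kernel tests under corruption by enlarging the rejection threshold, and Zeng et al. (2024) bound the MMD under missingness. Inouzhe (2026) studies the *smallest* MMD between trimmed distributions, which is a convex problem. He also proves root-$n$ concentration of trimmed kernel regions, and the sampling half of Theorem 3 is of this known type. None of these works computes the sharp upper bound studied here.

Closest on the computational side are algorithms for quadratics of *fixed rank*, or with a fixed number of nonconvex directions (Vavasis, 1992; Inaba et al., 1994; Allemand et al., 2001; Onn and Rothblum, 2004). Truncating a Gaussian kernel at accuracy $n^{-1/2}$ requires a rank that grows with $n$, so these give superpolynomial bounds. Approximation schemes for kernel clustering take time exponential in a power of $1/\eta$ (Jiang et al., 2021). We replace the rank by a quantity that stays bounded.

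Several tools are borrowed. Covering secants and minimizing a trace over secants come from manifold embedding (Baraniuk and Wakin, 2009; Hegde et al., 2015). Lemma 1 is a variant of the Sudakov–Fernique inequality; see Gordon (1992) for related comparisons. Algorithm 1 combines perturbed linear optimization (Papandreou and Yuille, 2011) with a recursion modeled on stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Algorithm 2 infers many signs from a few, in the spirit of Kane et al. (2017).

## 2 Preliminaries

Let $k$ be a measurable kernel with separable RKHS $\mathcal H$, feature map $\phi$, and $k(x,x)\le\kappa$. Write $\mu_P=\mathbb E_P\phi$, so that $\mathrm{MMD}(P,Q)=\|\mu_P-\mu_Q\|$.

Let $0<\epsilon<1$ with $m=\epsilon n$ an integer. We observe independent i.i.d. samples $X'\sim P_{X'}$ of size $n-m$ and $Y'\sim P_{Y'}$ of size $N=n+m$. The true distributions are
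$$P_X=(1-\epsilon)P_{X'}+\epsilon P_C,\qquad P_Y=(1+\epsilon)P_{Y'}-\epsilon P_C .$$
The law $P_C$ of the mislabeled points may be any probability measure with $\alpha P_C\le P_{Y'}$, where $\alpha=\epsilon/(1+\epsilon)$. Hence $\mu_{P_X}-\mu_{P_Y}$ ranges over
$$\mathcal Z=\{(1-\epsilon)\mu_{P_{X'}}-(1+\epsilon)\mu_{P_{Y'}}+2\epsilon\mu_{P_C}:\ \alpha P_C\le P_{Y'}\}.$$
The sharp bounds are $\underline{\mathrm{MMD}}=\inf_{\mathcal Z}\|z\|$ and $\overline{\mathrm{MMD}}=\sup_{\mathcal Z}\|z\|$ (Nafshi and Makar, Claim 1).

Substituting the empirical distributions gives a polytope $\widehat{\mathcal Z}$. It is the convex hull, over index sets $C$ of size $m$, of the points
$$z(C)=a+\sum_{i\in C}v_i,\qquad a=\frac1n\sum_i\phi(x_i')-\frac1n\sum_i\phi(y_i'),\qquad v_i=\frac2n\phi(y_i').$$
The empirical upper bound is therefore
$$\max_{|C|=m}\|z(C)\|. \tag{1}$$

A *linear oracle* for a polytope $Z$ returns a point $\mathcal O(f)\in\arg\max_{z\in Z}\langle f,z\rangle$. For $\widehat{\mathcal Z}$ it selects the $m$ points of $Y'$ on which $f$ is largest. This is one SD step.

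Running times count real arithmetic operations, square roots, comparisons, kernel evaluations and standard Gaussian draws at unit cost. In $O(n^3)$ operations the Gram matrix gives coordinates for all features in $\mathbb R^p$, with $p\le2n$. An SD step then costs $O(n^2)$. Throughout, $G$ and $G_s$ are independent standard Gaussian vectors.

## 3 Theory

We first define the quantity that replaces the rank.

**Definition 1.** For a set $E$ of vectors in a Hilbert space, let
$$D(E)=\inf\{\operatorname{tr}T:\ T\succeq0,\ \langle e,Te\rangle\ge\|e\|^2\text{ for all }e\in E\}.$$
The *secant dimension* of a set $K$ of inputs is $D(\{\phi(y)-\phi(y'):y,y'\in K\})$. The *edge dimension* of a polytope is $D$ of its set of edge vectors.

Compressing $T$ to the closed span of $E$ shows that $D(E)$ does not depend on the ambient space. It is at most the dimension of that span. For finite $E$ the infimum is attained and is the value of a semidefinite program.

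**Definition 2.** The kernel is *smooth* on a compact set $K\subset\mathbb R^d$ if, on an open set containing $K$, the map $\phi$ is injective and continuously differentiable with injective derivative.

The *unit secants* of $K$ are the nonzero vectors $\phi(y)-\phi(y')$, for $y,y'\in K$, scaled to length one.

**Proposition 1.**

(a) Let $k(x,y)=\int\cos\langle\omega,x-y\rangle\,d\Lambda(\omega)$, where $\Lambda$ is a nonzero finite measure with a density and a finite second moment. Then $k$ is smooth on every compact set.

(b) If $k$ is smooth on $K$, the unit secants of $K$ are totally bounded and the secant dimension of $K$ is finite.

(c) Let $k(x,y)=e^{-|x-y|^2/(2\tau^2)}$, and let $K$ lie in a ball of radius $R\tau$. Then the secant dimension of $K$ is at most
$$\min\{(\sqrt d+R)^2e^{R^2},\ c_d(1+R)^d\},$$
where $c_d$ depends only on $d$.

Part (a) covers Gaussian and inverse multiquadric kernels, and Matérn kernels of smoothness $\nu>1$. All proofs are in the appendix.

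**Exact computation for every $\epsilon$.** Our first main result solves (1).

**Theorem 1.** Let $k$ be smooth on a compact set $K$. There are a constant $M=M(k,K)$ and a deterministic algorithm that solves (1) exactly in $O(n^{4M+4}\log n)$ operations, for all $m$, all $X'$ and all $Y'\subset K$.

The idea starts from an elementary fact. Let $z^*$ maximize the norm over a polytope, and define the *regret* of a feasible point as $r(z)=\langle z^*,z^*-z\rangle$. Since $\|z\|\le\|z^*\|$,
$$\|z-z^*\|^2\le 2r(z). \tag{2}$$
Now consider pairs of samples that the optimal witness $z^*$ nearly ties across its threshold. Swapping any collection of them has small regret, so by (2) it moves $z^*$ only a little. Secants cannot cancel much, so the total length of these swaps is also small. Optimality thus supplies a margin condition for every dataset.

**An explicit exponent.** The constant $M$ is a packing number and is large. For statistical purposes an approximate solution is enough, and the exponent can then be made explicit.

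**Theorem 2.** Let $Z\subset\mathbb R^p$ be a polytope whose edge dimension is at most a known $D\ge1$, and let $\eta,\delta\in(0,1)$. A randomized algorithm returns $z\in Z$ such that, with probability at least $1-\delta$,
$$\|z\|\ge(1-\eta)\max_{z'\in Z}\|z'\| .$$
The number of calls to the linear oracle is at most
$$2p+\big(c_0\,\eta^{-1}\log(2/\eta)\big)^{D/2}\log^2(2/\eta)\log(2p)\log(2/\delta),$$
where $c_0$ is an absolute constant. It uses $O(p)$ further operations per call.

Up to logarithms, this is the cost of a grid search in dimension $D$, however large $p$ is. The exponent is nearly the best possible.

**Proposition 2.** Fix an integer $D\ge2$. Suppose a randomized algorithm sees $Z$ only through its linear oracle, and attains the guarantee of Theorem 2 with $\delta=1/3$ for all polytopes of edge dimension at most $D$. Then it needs $\Omega_D(\eta^{-(D-1)/2})$ calls as $\eta\to0$.

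**Estimating the sharp bounds.** Applying Theorem 2 to $\widehat{\mathcal Z}$ gives the estimator we set out to find.

**Theorem 3.** Suppose $P_{Y'}$ is supported on a set whose secant dimension is at most a known $D\ge1$. For every $\epsilon$ and every $\delta\in(0,1)$, one can compute estimates $\hat b_-,\hat b_+$ such that, with probability at least $1-\delta$,
$$\max\big\{|\hat b_--\underline{\mathrm{MMD}}|,\ |\hat b_+-\overline{\mathrm{MMD}}|\big\}\le t_n:=\big(13+2\sqrt{\log(2/\delta)}\big)\sqrt{\kappa/n}.$$
The number of operations is $O(n^3)+n^{2+D/4}(c_1\log n)^{D/2+3}\log(2/\delta)$, where $c_1$ is an absolute constant.

On this event, $[\hat b_--t_n,\hat b_++t_n]$ contains the true MMD for every admissible $P_C$, and it is at most $4t_n$ longer than the sharp interval.

For fixed $\epsilon$ the rate cannot be improved. If $P_{Y'}=\delta_y$ and $P_{X'}=\pi\delta_x+(1-\pi)\delta_y$, both bounds equal $(1-\epsilon)\pi\|\phi(x)-\phi(y)\|$. When $\phi(x)\ne\phi(y)$, estimating them amounts to estimating a Bernoulli mean.

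**Rough kernels and other error mechanisms.** A set in $\mathcal H$ is *$\lambda$-doubling* if its intersection with any ball centered in the set is covered by $\lambda$ balls of half the radius.

**Proposition 3.** Suppose $P_{Y'}$ is supported on $K$ and $\phi(K)$ is $\lambda$-doubling for a known $\lambda$. Then the error bound of Theorem 3 is attained in $\exp(O_\lambda(\log^4n))\log(2/\delta)$ operations.

This covers the Laplace and energy distance kernels on bounded subsets of $\mathbb R^d$, where $\|\phi(x)-\phi(y)\|$ is comparable to $|x-y|^{1/2}$.

**Corollary 1.** Fix $J$ and $D\ge1$, and let $\{y_1,\dots,y_N\}$ have secant dimension at most $D$. Each of the following can be done with success probability at least $0.99$.

(a) Suppose the points are split into strata, and the number carrying each of $J$ labels is prescribed in each stratum. Let $w_j\ge0$, and let $b_j$ lie in the span of the features. Then
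$$\sum_{j=1}^Jw_j\Big\|\sum_{i\in C_j}\phi(y_i)-b_j\Big\|^2$$
can be maximized over admissible labelings $(C_1,\dots,C_J)$ to within a factor $(1-\eta)^2$, in $N^{O(1)}\tilde O(\eta^{-JD/2})$ operations.

(b) Kernel $J$-means can be solved exactly in time polynomial in $N$ and $\kappa/\Delta^2$, where $\Delta$ is the least nonzero distance between the features.

Part (a) covers the empirical MMD when known numbers of points are mislabeled in both directions. Taking $w_j=N^{-2}$ and $b_j=(|C_j|/N)\sum_i\phi(y_i)$ gives the empirical Hilbert–Schmidt independence criterion with a mislabeled categorical variable, under the indicator kernel on labels.

## 4 Approach

We now describe the two algorithms. The first repeats the SD step. Each time, it moves the witness function a little toward the witness of the current relabeling and adds noise of decreasing size. For the MMD, this noise is a Gaussian process with covariance proportional to $k$.

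> **Algorithm 1 (one run of noisy SD).** Input: an oracle $\mathcal O$, a number $D\ge1$, a scale $B>0$ and an integer $L\ge2$.
>
> 1. Set $q=1+1/L$, $S=L^2$, $\sigma_s=q^{-s}B/\sqrt D$ and $f_0=\sigma_0G_0$.
> 2. For $s=0,\dots,S-1$, set
> $$f_{s+1}=q^{-2}f_s+(1-q^{-2})\,\mathcal O(f_s)+\sigma_{s+1}\sqrt{1-q^{-2}}\;G_{s+1}.$$
> 3. Return $\mathcal O(f_S)$.

With $L\approx\frac12\log(1/\eta)$, a run succeeds with probability at least about $\eta^{D/2}$. Theorem 2 keeps the best of many independent runs.

The exact algorithm works with the unit secants $u_{ij}=(v_i-v_j)/\|v_i-v_j\|$, defined when $v_i\ne v_j$. Call $u$ *positive* if $\langle z^*,u\rangle>0$. Among nearly parallel secants, knowing the two on either side of the sign change lets a rough estimate of $z^*$ determine most of the other signs.

Let $D\ge1$ bound the secant dimension of $K$, and put $\Gamma=\sqrt{2\pi D}$ and $\theta=1/(16\Gamma)$. Let $\ell(\rho)$ be the largest distance $\|v_i-v_j\|$, possibly zero, that is at most $8\theta\rho$.

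> **Algorithm 2 (exact upper bound).**
>
> 1. Choose a maximal set of the $u_{ij}$ that are pairwise more than $\theta/2$ apart. Assign each $u_{ij}$ to a nearest member. This gives *cells* of diameter at most $\theta$.
> 2. Enumerate all *guesses*. A guess marks each cell as "all positive", as "none positive", or with an ordered pair $(u^+,u^-)$ of its members.
> 3. For each guess, start from $z=0$ and $\rho=2\sqrt\kappa$, and repeat until $\rho=0$:
>    - Draw an arc $i\to j$ if the cell of $u_{ij}$ is marked "all positive", or if it is marked $(u^+,u^-)$ and $\langle z,u_{ij}-\frac12(u^++u^-)\rangle>\theta\rho$.
>    - If the arcs contain a directed cycle, discard the guess. Otherwise let $C$ be the first $m$ indices in a topological order.
>    - Set $z\leftarrow z(C)$ and $\rho\leftarrow\min\{\rho/2,\ m\,\ell(\rho)\}$.
> 4. Among the final sets $C$, return one with the largest $\|z(C)\|$.

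The lower bound is a convex problem. We compute it by the Frank–Wolfe method, which uses the same SD step.

## 5 Conclusion

For smooth kernels on a fixed compact subset of $\mathbb R^d$, the empirical sharp upper bound on the MMD can be computed exactly in polynomial time. Both population bounds can be estimated at the optimal rate, at every contamination level. The cost is controlled by the directions of feature differences, even when the rank is unbounded.

These are worst-case guarantees in a real arithmetic model, and we report no experiments. The exponents grow with the dimension and with the ratio of radius to bandwidth, so we make no claim of efficiency when either is large. We do not know whether the quasi-polynomial time for the Laplace kernel can be made polynomial in every fixed dimension.

## Appendix A. Proof for Proposition 1

All feature maps of $k$ are isometric, so we may use any of them.

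**(a)** Take $\phi(y)=(\cos\langle\omega,y\rangle,\sin\langle\omega,y\rangle)\in L^2(\Lambda)^2$. By the moment condition and dominated convergence, $\phi$ is continuously differentiable. Since $\Lambda$ has a density, for $w\ne0$ we have
$$\|\phi(y+w)-\phi(y)\|^2=2\int(1-\cos\langle\omega,w\rangle)\,d\Lambda>0,\qquad\|\phi'(y)w\|^2=\int\langle\omega,w\rangle^2d\Lambda>0 .$$

**(b)** Take any sequence of pairs $y_j\ne y_j'$ in $K$. Pass to a subsequence along which $y_j\to y$, $y_j'\to y'$ and $(y_j-y_j')/|y_j-y_j'|\to w$. If $y\ne y'$, the unit secants converge, by continuity and injectivity. If $y=y'$, then
$$\frac{\phi(y_j)-\phi(y_j')}{|y_j-y_j'|}\to\phi'(y)w\ne0,$$
so they converge again. Hence the unit secants are totally bounded.

Choose finitely many unit vectors $u_l$ such that each unit secant $u$ is within distance $1$ of one of them. For that one, $\langle u,u_l\rangle\ge1/2$. So $T=4\sum_lu_l\otimes u_l$ is feasible in Definition 1.

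**(c)** Rescale and translate so that $\tau=1$ and $|y|\le R$ on $K$. Put $g(y)=e^{-|y|^2/2}$ and use $\phi(y)=g(y)\,(y^{\otimes j}/\sqrt{j!})_{j\ge0}$. Let $\Pi_0$ and $\Pi_1$ project onto the components $j=0$ and $j=1$. Their traces are $1$ and $d$.

Let $e=\phi(x)-\phi(y)$. Then $\|e\|^2=2(1-g(x-y))\le|x-y|^2$. Also
$$g(x)(x-y)=\big(g(x)x-g(y)y\big)-y\big(g(x)-g(y)\big).$$
Therefore, using Cauchy–Schwarz in the second step,
$$\|e\|^2\le e^{R^2}\big(\|\Pi_1e\|+R\|\Pi_0e\|\big)^2\le e^{R^2}(\sqrt d+R)\big(d^{-1/2}\|\Pi_1e\|^2+R\|\Pi_0e\|^2\big).$$
So $T=e^{R^2}(\sqrt d+R)(d^{-1/2}\Pi_1+R\Pi_0)$ is feasible, and its trace is the first bound.

For the second bound, consider
$$\frac{\int_{|t|\le1}(g(t)-g(t-w))^2\,dt}{2(1-g(w))}.$$
This depends only on $|w|$. It is continuous and positive for $w\ne0$, and it has positive limits as $|w|\to0$ and $|w|\to\infty$. It is thus at least some $c>0$ depending only on $d$. Hence $T=c^{-1}\int_{|t|\le R+1}\phi(t)\otimes\phi(t)\,dt$ is feasible. Its trace is $c^{-1}$ times the volume of the ball of radius $R+1$. ∎

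## Appendix B. Proof for Theorem 1

Fix an optimal set $C^*$ and let $z^*=z(C^*)$. Let $T$ be feasible for the differences $v_i-v_j$, with $\operatorname{tr}T\le D$.

**Step 1: differences cannot cancel much.** For any finite family of differences $e_l$,
$$\sum_l\|e_l\|\le\Gamma\max_I\Big\|\sum_{l\in I}e_l\Big\|. \tag{3}$$
To see this, put $g=T^{1/2}G$. Then $\mathbb E\langle g,e_l\rangle_+\ge\|e_l\|/\sqrt{2\pi}$. On the other hand, $\sum_l\langle g,e_l\rangle_+\le\|g\|\max_I\|\sum_Ie_l\|$, and $\mathbb E\|g\|\le\sqrt D$.

**Step 2: errors on near-ties are small.** Let $\gamma\ge0$ and $|C|=m$. Suppose that
$$\langle z^*,v_i-v_j\rangle\le\gamma\|v_i-v_j\|\quad\text{for all }i\in C^*\setminus C,\ j\in C\setminus C^*. \tag{4}$$
Match $C^*\setminus C$ with $C\setminus C^*$ arbitrarily, and let $e_l=v_i-v_j$ be the differences of the matched pairs. Every point $z^*-\sum_Ie_l$ is feasible. By (2), (4) and (3),
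$$\Big\|\sum_Ie_l\Big\|^2\le2\gamma\sum_I\|e_l\|\le2\gamma\Gamma\max_{I'}\Big\|\sum_{I'}e_l\Big\|.$$
Maximizing over $I$ gives $\|z(C)-z^*\|\le2\gamma\Gamma$. The first inequality with $|I|=1$ gives $\|e_l\|\le2\gamma$ for each $l$. For $\gamma=4\theta\rho$, these two bounds yield
$$\|z(C)-z^*\|\le\min\{\rho/2,\ m\,\ell(\rho)\}. \tag{5}$$

**Step 3: the correct guess.** Consider the guess that truthfully marks the cells that are all positive or have no positive member. In every other cell, let $u^+$ minimize $\langle z^*,u\rangle$ among the positive members, and let $u^-$ maximize it among the rest. We show that this guess preserves the invariant $\|z-z^*\|\le\rho$. The invariant holds at the start, because $\|z^*\|\le2\sqrt\kappa$.

Let $u$ lie in a cell marked $(u^+,u^-)$, and put $w=(u^++u^-)/2$. Since $\|u-w\|\le\theta$,
$$|\langle z-z^*,u-w\rangle|\le\theta\rho .$$

- If $u$ is not positive, then $\langle z^*,u\rangle\le\langle z^*,u^-\rangle\le\langle z^*,w\rangle$. So $\langle z,u-w\rangle\le\theta\rho$, and no arc is drawn.
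- If $\langle z^*,u\rangle>4\theta\rho$, then $\langle z^*,w\rangle\le\frac12\langle z^*,u^+\rangle\le\frac12\langle z^*,u\rangle$. So $\langle z,u-w\rangle>\theta\rho$, and an arc is drawn.

Both conclusions also hold in the other cells. Every arc $i\to j$ therefore has $\langle z^*,v_i\rangle>\langle z^*,v_j\rangle$, so there is no cycle.

No arc leads from outside $C$ into $C$. Hence (4) holds with $\gamma=4\theta\rho$; it is trivial for pairs with $v_i=v_j$. By (5) the invariant is preserved. When $\rho=0$ we have $z(C)=z^*$.

**Step 4: running time.** The sequence of values of $\rho$ does not depend on the guess. After a round with $\ell(\rho)=\ell_0>0$, we have $\rho\le m\ell_0$. After at most $\lceil\log_2m\rceil$ more rounds, $\rho\le\ell_0$. Since $8\theta<1$, this forces $\ell(\rho)<\ell_0$. There are at most $N^2$ distances, so $\rho$ reaches $0$ in $O(n^2\log n)$ rounds. Each round costs $O(n^2)$.

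By Proposition 1(b), the number of cells is at most a constant $M=M(k,K)$. So there are at most $N^{4M}$ guesses. ∎

## Appendix C. Proof for Theorem 2

Let $h(f)=\max_{z\in Z}\langle f,z\rangle$. The first lemma says that Gaussian averages of $h$ can be compared by looking only along edges.

**Lemma 1.** Let $T\succeq0$ satisfy $\langle e,Te\rangle\ge\|e\|^2$ for every edge vector $e$ of $Z$. Then for all $f$ and all $\sigma>0$,
$$\mathbb E\,h(f+\sigma G)\le\mathbb E\,h(f+\sigma T^{1/2}G).$$

*Proof.* Put $A=\sigma^2(T-I)$. For $0\le t<1$, let $\varrho_t$ be the density of $\mathcal N(f,\sigma^2I+tA)$. It satisfies $\partial_t\varrho_t=\frac12\operatorname{div}(A\nabla\varrho_t)$.

The normal cones $N_z$ of the vertices of $Z$ tile $\mathbb R^p$, and $\nabla h=z$ inside $N_z$. The facets of $N_z$ are the sets $N_z\cap N_{z'}$ for the edges $[z,z']$. The outer unit normal on such a facet is $(z'-z)/\|z'-z\|$. Integrate by parts, apply the divergence theorem in each cone, and combine the two terms on each facet:
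$$2\frac{d}{dt}\int h\varrho_t=-\sum_z\int_{N_z}\langle Az,\nabla\varrho_t\rangle=\sum_{\text{edges }[z,z']}\frac{\langle z'-z,A(z'-z)\rangle}{\|z'-z\|}\int_{N_z\cap N_{z'}}\varrho_t\ \ge0 .$$
The last integrals are with respect to surface measure. Since $h$ is Lipschitz, letting $t\to1$ completes the proof. ∎

Let $z^*$ maximize the norm on $Z$, and put $U=\|z^*\|$. Define
$$\psi(u)=h(z^*+u)-\langle z^*+u,z^*\rangle=\max_{z\in Z}\{\langle u,z-z^*\rangle-r(z)\},\qquad\Phi(\sigma)=\mathbb E\,\psi(\sigma G).$$
By (2), $0\le\psi(u)\le\|u\|^2/2$. Applying Lemma 1 with $\operatorname{tr}T\le D$ gives $\Phi(\sigma)\le\mathbb E\,\psi(\sigma T^{1/2}G)$, and so
$$0\le\Phi(\sigma)\le D\sigma^2/2\quad\text{for all }\sigma>0. \tag{6}$$
The rest of the proof uses the edge dimension only through (6).

**Lemma 2.** Assume (6) with $D\ge1$. If $B\ge U$ and $6Le^{-2L}\le\eta$, then with probability at least $e^{-D(L+12)}$ Algorithm 1 returns a point $z$ with $r(z)\le\eta B^2$.

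*Proof.* The point $z=\mathcal O(z^*+u)$ attains the maximum defining $\psi(u)$. For $t>1$, using the same point as a candidate for $\psi(tu)$ gives
$$(t-1)\,r(\mathcal O(z^*+u))\le\psi(tu)-t\psi(u). \tag{7}$$

Let $\mathbb Q$ be the law of $(f_0,\dots,f_S)$ in the algorithm. Let $\mathbb P$ be the law of the chain that starts at $f_0=z^*+\sigma_0G_0$ and uses $z^*$ in place of $\mathcal O(f_s)$ in the update. Since
$$q^{-4}\sigma_s^2+(1-q^{-2})\sigma_{s+1}^2=\sigma_{s+1}^2,$$
induction gives $f_s\sim\mathcal N(z^*,\sigma_s^2I)$ under $\mathbb P$.

*Success is likely under $\mathbb P$.* Let $\mathcal E$ be the event $r(\mathcal O(f_S))\le\eta B^2$. Use (7) with $t=2$, then (6), and then $S\log q\ge L-\frac12$:
$$\mathbb E_{\mathbb P}\,r(\mathcal O(f_S))\le\Phi(2\sigma_S)\le2B^2q^{-2S}\le6B^2e^{-2L}.$$
By Markov's inequality, $\mathbb P(\mathcal E)\ge1-1/L$.

*The relative entropy is small.* Put $\beta_s=\Phi(\sigma_s)/\sigma_s^2$ for $s\ge-1$. By (6), $\beta_s\in[0,D/2]$. By (7) with $t=q$,
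$$\mathbb E_{\mathbb P}\,r(\mathcal O(f_s))\le\frac{q\,\sigma_s^2}{q-1}\,(q\beta_{s-1}-\beta_s).$$
The two chains have Gaussian transitions with equal covariances. The chain rule and (2) give
$$
\begin{aligned}
\mathrm{KL}(\mathbb P\|\mathbb Q)&=\frac{U^2}{2\sigma_0^2}+\sum_{s=0}^{S-1}\frac{q^2-1}{2\sigma_s^2}\,\mathbb E_{\mathbb P}\|\mathcal O(f_s)-z^*\|^2\\
&\le\frac D2+q(q+1)\sum_{s=0}^{S-1}(q\beta_{s-1}-\beta_s).
\end{aligned}
$$
The last sum equals $(q-1)\sum_{s=0}^{S-1}\beta_{s-1}+\beta_{-1}-\beta_{S-1}$, which is at most $(L+1)D/2$. For $L\ge2$ we have $(L+1)q(q+1)/2\le L+29/8$. Since $D\ge1$, it follows that
$$\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2\le D(L+5).$$

*Change of measure.* By data processing,
$$\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2 .$$
Hence $\log(1/\mathbb Q(\mathcal E))\le D(L+5)L/(L-1)\le D(L+12)$. ∎

*Proof of the theorem.* Querying the $2p$ signed coordinate vectors gives $b=\max_{z\in Z}\|z\|_\infty$, and $b\le U\le\sqrt p\,b$. If $b=0$ there is nothing to do. Otherwise one of the scales $B=2^jb$, with $0\le j\le\lceil\log_2\sqrt p\rceil$, lies in $[U,2U]$.

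Let $L\ge2$ be the least integer with $6Le^{-2L}\le\eta/4$. Then $L=O(\log(2/\eta))$ and $e^{2L}=O(\eta^{-1}\log(2/\eta))$. For each scale, run Algorithm 1 independently $\lceil e^{D(L+12)}\log(1/\delta)\rceil$ times. Return the output of largest norm.

By Lemma 2, with probability at least $1-\delta$ some output satisfies
$$r(z)\le\eta U^2. \tag{8}$$
For that output, $\|z\|\ge\langle z^*,z\rangle/U\ge(1-\eta)U$. Each run makes $L^2+1$ oracle calls, which gives the stated count. ∎

## Appendix D. Proof for Proposition 2

This is the classical argument of hiding a vertex in a spherical cap; compare Brieden et al. (2001). Let $\eta<1/2$. Choose unit vectors $u_1,\dots,u_H\in\mathbb R^D$ at pairwise distance at least $5\sqrt\eta$, with $H=\Omega_D(\eta^{-(D-1)/2})$. Let $Z_0$ be a polytope lying between the centered balls of radii $1-\eta$ and $1$. Put
$$Z_i=\operatorname{conv}\big(Z_0\cup\{(1+2\eta)u_i\}\big).$$
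Taking $T=I$ shows that each $Z_i$ has edge dimension at most $D$.

Say that a unit vector $f$ *detects* $i$ if $(1+2\eta)\langle f,u_i\rangle>1-\eta$. This implies $\|f-u_i\|^2<6\eta$, so $f$ detects at most one index. Let the oracle of $Z_i$ answer as that of $Z_0$ unless the query direction detects $i$.

A correct output for $Z_i$ lies in $Z_i$ and has norm at least $(1-\eta)(1+2\eta)>1$. Its direction therefore detects $i$.

Fix the algorithm's randomness, and follow its run on $Z_0$ for at most $Q$ calls. The queries and the output detect at most $Q+1$ indices. For every other $i$, the algorithm does not succeed on $Z_i$ within $Q$ calls. Averaging over $i$ and the randomness gives $Q+1\ge2H/3$. ∎

## Appendix E. Proof for Theorem 3

**Sampling error.** For bounded $f$, the formula of Rockafellar and Uryasev (2002) states that
$$\sup\{\mathbb E_{P_C}f:\alpha P_C\le P_{Y'}\}=\min_t\{t+\alpha^{-1}\mathbb E(f(Y')-t)_+\},$$
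with the minimum attained at a quantile of $f(Y')$. So for $\|f\|\le1$, the support function of $\mathcal Z$ is
$$(1-\epsilon)\mathbb Ef(X')+\min_{|t|\le\sqrt\kappa}\big\{(1+\epsilon)\mathbb E|f(Y')-t|-(1-\epsilon)t\big\}.$$
The same formula holds for $\widehat{\mathcal Z}$, with empirical means $\widehat{\mathbb E}$. The Hausdorff distance between these two convex sets is therefore at most
$$W=(1-\epsilon)\big\|(\widehat{\mathbb E}-\mathbb E)\phi(X')\big\|+(1+\epsilon)\sup_{\|f\|\le1,\,|t|\le\sqrt\kappa}\Big|(\widehat{\mathbb E}-\mathbb E)\,|f(Y')-t|\Big|.$$
Their largest norms differ by at most $W$, and so do their smallest norms.

The first norm in $W$ has mean at most $\sqrt{\kappa/(n-m)}$. The class $\{f-t\}$ has Rademacher average at most $2\sqrt{\kappa/N}$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor $2$. Hence
$$\mathbb EW\le\big(\sqrt{1-\epsilon}+8\sqrt{1+\epsilon}\big)\sqrt{\kappa/n}\le12\sqrt{\kappa/n}.$$
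Changing one of the $2n$ observations changes $W$ by at most $2\sqrt\kappa/n$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
$$W\le\big(12+2\sqrt{\log(2/\delta)}\big)\sqrt{\kappa/n}.$$

**Optimization error.** The polytope $\widehat{\mathcal Z}$ is an affine image of $\{w\in[0,1]^N:\sum_iw_i=m\}$, whose edges exchange two coordinates. Each edge of an affine image is the image of a face, so it is parallel to the image of some edge. The edges of $\widehat{\mathcal Z}$ are thus parallel to differences $v_i-v_j$, and its edge dimension is at most $D$.

All points of $\widehat{\mathcal Z}$ have norm at most $2\sqrt\kappa$. Apply Theorem 2 with $\eta=1/(2\sqrt n)$ and failure probability $\delta/2$. The norm $\hat b_+$ of its output is within $\sqrt{\kappa/n}$ of the largest norm.

For the lower bound, $t$ Frank–Wolfe steps minimize $\|z\|^2$ to within
$$\frac{4\operatorname{diam}(\widehat{\mathcal Z})^2}{t+2}\le\frac{64\kappa}{t+2}$$
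(Jaggi, 2013, Theorem 1). So $t=64n$ steps give $\hat b_-$ within $\sqrt{\kappa/n}$ of the smallest norm.

Adding the sampling and optimization errors gives $t_n$. Each oracle call costs $O(n^2)$, which gives the running time. ∎

## Appendix F. Proof for Proposition 3

It is enough to prove (6) for $\widehat{\mathcal Z}$ with $D=O(\lambda^{20}\log^3n)$. The arguments of Appendices C and E then apply with this $D$.

Fix $C$ of size $m$. Match $C^*\setminus C$ with $C\setminus C^*$ by repeatedly taking the farthest remaining pair. Let $e_l=v_i-v_j$ be the matched differences, with $i\in C^*\setminus C$. Put $V=\sum_l\|e_l\|$, and suppose $V>0$.

Pairs of length at most $V/(2m)$ contribute at most $V/2$. The others fall into $H=\lceil\log_2(2m)\rceil$ classes, each with lengths in an interval $(t,2t]$. One class has total length at least $V/(2H)$.

Let $(i,j)$ be the first pair chosen in that class. Every later pair $(i',j')$ satisfies $\|v_{i'}-v_j\|\le2t$ and $\|v_i-v_{j'}\|\le2t$. So all endpoints in the class lie within $4t$ of $v_j$, and they are covered by $\lambda^5$ balls of radius $t/8$.

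By pigeonhole, some subfamily $I$ of total length at least $V/(2H\lambda^{10})$ has all its first endpoints in one ball and all its second endpoints in one ball. Its vectors differ from one another by at most $t/2$. Hence
$$\Big\|\sum_Ie_l\Big\|\ge\frac{|I|\,t}2\ge\frac V{\Gamma'},\qquad\Gamma'=8H\lambda^{10}.$$
Each single swap has nonnegative regret, so $r(z^*-\sum_Ie_l)\le r(z(C))$. By (2),
$$V\le\Gamma'\sqrt{2r(z(C))}.$$
This also holds when $V=0$.

Let $\xi=\max_{i,j}|\langle G,u_{ij}\rangle|$, so that $\mathbb E\xi^2=O(\log n)$. We have $\langle G,z(C)-z^*\rangle\le\xi V$. The maximum defining $\psi$ is attained at some $z(C)$, so
$$\psi(\sigma G)\le\max_{r\ge0}\{\sigma\xi\Gamma'\sqrt{2r}-r\}=\tfrac12\sigma^2\xi^2\Gamma'^2 .$$
Taking expectations proves (6). ∎

## Appendix G. Proof for Corollary 1

**(a)** The admissible labelings are the vertices of a product of transportation polytopes. Linear optimization over this product is an assignment problem. The objective is the squared norm of the affine image
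$$z=\Big(\sqrt{w_j}\,\big(\textstyle\sum_{i\in C_j}\phi(y_i)-b_j\big)\Big)_{j\le J}.$$
An edge of a transportation polytope is a cycle in its bipartite graph. Here this is a cyclic exchange of labels among points of one stratum that have distinct labels. Each block of its image is zero or a multiple of a single secant.

If $T$ is feasible for the secants, then $T\oplus\dots\oplus T$ is therefore feasible for the edges. The edge dimension is at most $JD$, and Theorem 2 applies.

**(b)** The kernel $J$-means cost is $\sum_ik(y_i,y_i)$ minus the objective in (a), with one stratum, $b_j=0$ and $w_j=1/|C_j|$. Empty classes are omitted. Enumerate the class sizes and keep the best labeling found. Consider the sizes of an optimal clustering, for which $U^2\le\kappa N$.

Any labeling with these sizes arises from the optimal one by disjoint cyclic exchanges. Their regrets are nonnegative and add up. If $z\ne z^*$, some exchange has a nonzero image, whose squared length is at least $\Delta^2/N$. By (2), $r(z)\ge\Delta^2/(2N)$.

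Take $\eta=\Delta^2/(8\kappa N^2)$. Then (8) gives $r(z)\le\Delta^2/(8N)$, which forces $z=z^*$. ∎
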